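# LEARNED RANKINGS FORGET: THE FULL-FEEDBACK THRESHOLD IN MODEL-HETEROGENEOUS FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedESO selects federated submodels from accumulated first-order importance scores, and evaluates excluded components in only $O(\log T)$ of its $T$ rounds. We ask how much of this full feedback is needed to *keep* a useful component that has already been found. Under SGD with step size $\eta$, gradient noise steadily lowers the score of every selected component. This creates a threshold of order $\sqrt T+\eta T$ full-feedback rounds, provided changes in weight magnitude contribute negligibly to the scores, as they always do when $\eta\gg T^{-1/2}$. For smooth nonconvex losses and any schedule below the threshold, a run that approaches stationarity with vanishing client drift selects each component at most a constant times as often as a random ranking would. Above the threshold, a random schedule retains components whose importance is well separated from the rest. We also prove a lower bound on mask changes, which shows that, with one local step, FedESO violates every unbounded sublinear variation bound used to tune its step size. In the noisy quadratic model we determine the limiting selection frequencies for arbitrary capacity tiers. Sufficient feedback attains a tight $3/4$ of the optimal loss reduction, and a schedule that withholds feedback *early* does so from every initialization.

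## 1 INTRODUCTION

In model-heterogeneous federated learning (MH-FL), each client trains the part of a shared model that fits its resources. That part may be fixed (Diao et al., 2020), rotated (Alam et al., 2022), or chosen by weight magnitude (Wu et al., 2024) or Fisher information (Afzal et al., 2026). FedESO (Anonymous, 2026) chooses it by summing first-order importance signals, following movement pruning (Sanh et al., 2020). A client normally obtains these signals only for the components it holds. FedESO therefore adds full-feedback rounds, at geometrically growing intervals, so that excluded components can be discovered.

This design presumes that a useful component stays selected once it has been found. Existing theory does not examine that presumption. Ramanujan et al. (2020) and Sanh et al. (2020) analyze a single mask swap. Zhou et al. (2023) and Anonymous (2026) prove convergence under conditions imposed on the mask sequence. To our knowledge, no earlier result gives the long-run masks of this stochastic process or the feedback budget it requires.

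We find that a trained component receives no lasting reward for being useful while it is selected. Its score performs a random walk with a downward drift proportional to its gradient variance. It is eventually evicted, and only full feedback favors its return over that of a useless component. Full feedback is therefore needed for retention, throughout training.

We make three contributions. **A feedback threshold.** We give necessary and sufficient budgets of matching order $\sqrt T+\eta T$, without convexity (Theorems 1 and 2). **Forced mask variation.** We bound the number of mask changes from below and show that the unbounded sublinear-variation regime of the FedESO guarantee is not self-consistent (Theorem 3 and Corollary 1). **An exact coverage law.** In the noisy quadratic model, we identify the limiting selection frequencies, prove a tight $3/4$ approximation ratio, and derive two simple modifications of the method (Theorem 4 and Corollary 2).

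## 2 BACKGROUND AND MOTIVATION

### 2.1 PROBLEM FORMULATION

The model $w=(w_1,\dots,w_n)$ consists of $n$ blocks, called components. Client $i\in[N]$ has loss $F_i(x)=\mathbb E_{\xi\sim D_i}\ell(x;\xi)$ and can hold $k_i\ge1$ components. We assume $k:=\max_i k_i\le n/2$. In round $t$, its mask $m^i_t$ selects the $k_i$ largest entries of the score vector $s_t$, with ties going to the smaller index. Put

$$F_{i,t}(w)=F_i(w\odot m_t^i),\qquad F_t=\frac1N\sum_iF_{i,t}.$$

A round of FedESO has two phases. In the weight phase, each client takes $K$ SGD steps of size $\eta\le1$ on its submodel. The server adds the mean of the $N$ zero-padded updates to $w_t$, giving $w_{t+1}$. In the score phase, client $i$ computes a fresh minibatch gradient, or the exact gradient, $g^i_t$ of $F_i$ at $w_{t+1}\odot m^i_t$. With $I^i_{t,j}=-\langle g^i_{t,j},w_{t+1,j}\rangle$, the update is

$$s_{t+1,j}=s_{t,j}+\underbrace{\frac1N\sum_i m^i_{t,j}I^i_{t,j}}_{\pi_{t,j}}+f_t\underbrace{\frac1N\sum_i(1-m^i_{t,j})I^i_{t,j}}_{\chi_{t,j}}.\tag{1}$$

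Here $f_t\in\{0,1\}$ marks the full-feedback rounds. A constant score learning rate can be absorbed into $s_0$, so we set it to one.

The schedule may be random and may depend on the past. Its *budget* is $B=\mathbb E\sum_{t<T}f_t$. The geometric schedule has $B=O(\log T)$. A *rate-$p$ schedule* draws each $f_t$ from Bernoulli$(p)$ independently of all other randomness, so $B=pT$.

We study the *coverage* of each component:

$$c_{t,j}=\frac1N\sum_i m^i_{t,j},\qquad \bar c_j=\frac1T\sum_{t<T}c_{t,j}.$$

Under a uniformly random ranking, expected coverage lies between $k/(Nn)$ and $k/n$.

### 2.2 MOTIVATION

At a stationary point of $F_t$, the signal $\pi_{t,j}$ has mean zero however useful component $j$ is (Molchanov et al., 2017). Under gradient flow, this signal is the time derivative of $\|w_j\|^2/2$. That identity, studied by Lubana and Dick (2021), is the closest earlier description of the score.

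For SGD, the fluctuation–dissipation relation of Yaida (2019) shows that in equilibrium $\langle w,\nabla F\rangle$ has a positive mean of order $\eta$. We use the calculation behind this relation blockwise, out of equilibrium, and with changing masks. Although the bias is small, Eq. 1 sums it over all rounds and applies it only to selected components.

## 3 WHAT THE SCORES ACCUMULATE

**Overview.** We assume bounded iterates and bounded derivatives up to third order (Assumption 1). The lower bounds also use nonvanishing gradient noise (Assumption 2). Both are stated precisely in the Appendix. Constants $C,c_0>0$ depend only on $N$, $K$ and the constants in the hypotheses. They do not otherwise depend on $n$, $k$, $\eta$, $T$ or the schedule.

### 3.1 SCORE DECOMPOSITION

Write $\|v\|_\infty=\max_j\|v_j\|$ and $\sigma^2_{ij}(x)=\mathbb E_{\xi\sim D_i}\|\nabla_j\ell(x;\xi)-\nabla_jF_i(x)\|^2$. Define the *noise toll* and the client-drift vector by

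$$\tau_{t,j}=\frac1{2N^2}\sum_i m^i_{t,j}\,\sigma_{ij}^2(w_t\odot m^i_t),\qquad H_t=\frac1N\sum_i\nabla^2F_{i,t}(w_t)\nabla F_{i,t}(w_t).$$

Two quantities summarize a run:

$$\gamma=\frac1T\sum_{t<T}\mathbb E\gamma_t,\quad\text{where }\gamma_t=\|\nabla F_t(w_t)\|_\infty+(K-1)\|H_t\|_\infty,$$

$$\omega=\mathbb E\,\Omega,\quad\text{where }\Omega=\max_{t\le T,\,j}\big|\|w_{t,j}\|^2-\|w_{0,j}\|^2\big|.$$

For $K=1$, $\gamma^2$ is at most the usual stationarity measure $\frac1T\sum_t\mathbb E\|\nabla F_t(w_t)\|^2$.

**Lemma 1 (Score decomposition).** Under Assumption 1,

$$s_{t,j}=s_{0,j}+\frac{\|w_{t,j}\|^2-\|w_{0,j}\|^2}{2\eta K}+\sum_{u<t}\big(f_u\chi_{u,j}-\eta\tau_{u,j}+\nu_{u,j}+\varepsilon_{u,j}\big).\tag{2}$$

The $\nu_{t,j}$ are martingale differences, $|\nu_{t,j}|\le C$, and $|\varepsilon_{t,j}|\le C\eta(\gamma_t+\eta)$. All of $\tau_{t,j},\nu_{t,j},\varepsilon_{t,j}$ vanish when $c_{t,j}=0$. If Assumption 2 also holds, with noise level $\sigma$, then

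$$\tau_{t,j}\ge\frac{\sigma^2c_{t,j}}{2N},\qquad \mathbb E\nu_{t,j}^2\ge\frac{\sigma^2}{NK}\,\mathbb E\big[c_{t,j}\|w_{t,j}\|^2\big]-C\eta.\tag{3}$$

### 3.2 THE COMPETING SCALES

Over $T$ rounds, the toll has scale $\eta T$, the martingale has scale $\sqrt T$, and full feedback contributes $O(B)$. We therefore set

$$\Lambda:=\sqrt T+\eta T.$$

The magnitude term is $O(\omega/\eta)$. It is $o(\Lambda)$ whenever $\eta\sqrt T\to\infty$, since $\omega$ is bounded. It can also be $o(\Lambda)$ for much smaller steps when training starts from good weights (Section 5.1).

If instead $\eta\sqrt T\to0$ and $B=O(\sqrt T)$, Eq. 2 shows that $2\eta Ks_{t,j}$ equals $\|w_{t,j}\|^2-\|w_{0,j}\|^2$ up to an error that vanishes in mean. In that regime the rescaled score simply measures growth in magnitude.

## 4 FEEDBACK-BUDGET ANALYSIS

Our first result makes no reference to how useful a component is.

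**Theorem 1 (Forgetting).** Let Assumptions 1 and 2 hold, and fix a component $j$. If $\eta\sqrt T<1$, assume also that $\|w_{0,j}\|\ge\alpha$ for a constant $\alpha>0$. Every schedule satisfies

$$\mathbb E\bar c_j\le C\left(\frac kn+\frac{1+B+\omega/\eta}{\sqrt T+\eta T}+\gamma+\eta\right).\tag{4}$$

Suppose $\eta\to0$ and $B+\omega/\eta=o(\Lambda)$. Then either $\gamma$ fails to vanish, or even the best component is used at most a constant times as often as under random selection. Adaptive placement of the feedback rounds does not help.

For the converse, let $J^i_{t,j}=-\langle\nabla_jF_i(w_{t+1}\odot m^i_t),w_{t+1,j}\rangle$ be the mean importance signal.

**Theorem 2 (Retention).** Let Assumption 1 hold, and let $A\subseteq[n]$ have $|A|\le\min_ik_i$. Suppose there are $a>0$ and $a'\ge0$ such that, whenever $m^i_{t,j}=0$, we have $J^i_{t,j}\ge a$ if $j\in A$ and $J^i_{t,j}\le a'$ if $j\notin A$. Under a rate-$p$ schedule, every $j\in A$ satisfies

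$$\mathbb E\bar c_j\ge1-\frac{a'}a-C\,\frac{\sqrt{T\log(2n)}+\eta T+\omega/\eta}{aB}.\tag{5}$$

For fixed $n$ and a negligible magnitude term, both theorems place the transition at $B\asymp\sqrt T+\eta T$.

The toll also forces the masks to move. Let $U_t$ be the support of the largest mask, and let $S_T=\sum_{t<T}|U_{t+1}\setminus U_t|$ count replacements.

**Theorem 3 (Forced mask changes).** Under Assumptions 1 and 2, every schedule satisfies

$$\mathbb ES_T\ge k\eta T\big(c_0-C(\gamma+\eta)\big)-Cn(B+1/\eta).\tag{6}$$

Anonymous (2026) bounds the stationarity measure by $O((1+V_T)/(\eta T)+\eta)$, where $V_T$ is the cumulative objective variation, and then chooses $\eta\asymp\sqrt{(1+V_T)/T}$. We take $V_T=\sum_{t<T}\sup_w(F_{t+1}(w)-F_t(w))_+$, with the supremum over the ball of Assumption 1. This is at most their $V_T$. Call a problem *nondegenerate* if that supremum is positive for every ordered pair of rankings with different largest masks.

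**Corollary 1 (No unbounded sublinear regime).** Fix a nondegenerate problem satisfying Assumptions 1 and 2, with $K=1$. If $\eta\to0$, $\eta\sqrt T\to\infty$ and $B=o(\eta T)$, then

$$\liminf_{T\to\infty}\frac{\mathbb EV_T}{\eta T}>0.$$

In particular, let $V(T)\to\infty$ with $V(T)=o(T)$, and run the geometric schedule with $\eta\asymp\sqrt{V(T)/T}$. Then $\mathbb EV_T$ is at least of order $\sqrt{T\,V(T)}$, so $\mathbb EV_T/V(T)\to\infty$.

This does not contradict the conditional theorem of Anonymous (2026). It shows that the run tuned to an unbounded sublinear variation bound violates that bound.

## 5 AN EXACTLY SOLVABLE MODEL

### 5.1 Setup

**Losses.** We use the noisy quadratic model (Zhang et al., 2019). Components are scalars, and

$$\ell(x;\xi)=\tfrac12\sum_jh_j(x_j-\xi_j)^2,\qquad h_j>0,\qquad |\xi_j|,|w_{0,j}|\le W.$$

Every client has $\operatorname{Var}(h_j\xi_j)=\sigma_j^2>0$. Clients may have different means $\mathbb E\xi$, provided these average to the same vector $\beta$ within each capacity tier. Put $a_j=h_j\beta_j^2$ and $b_j=\sigma_j^2/(2N)$. A *warm start* is $w_0=\beta$.

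**Asymptotics.** The problem is fixed, $O(\cdot)$ may depend on it, and

$$\eta\log T\to0,\qquad \eta T/\log T\to\infty.\tag{7}$$

This includes $\eta=T^{-x}$ for every $0<x<1$.

**Evaluation.** Let $P$ be the convex hull of the coverage vectors of all $n!$ rankings. The largest loss reduction achievable by any weights and shared ranking is $\mathrm{OPT}=\frac12\max_{c\in P}\langle a,c\rangle$. We compare it with

$$\mathrm{Gain}_T=\frac1T\sum_{t<T}\mathbb E\big[F_t(0)-F_t(w_t)\big].$$

**Both sides of the threshold on one problem.** From a warm start, Lemma 2 in the Appendix gives $\gamma\to0$ and $\omega/\eta=o(\sqrt T)$. Take identical data distributions, $h_j=1$, $s_0=0$ and $|A|=\min_ik_i$. Let $\xi_j$ be uniform on $\{1,2\}$ for $j\in A$, and on $\{-\frac12,\frac12\}$ otherwise. Weights in $A$ remain in $[1,2]$, so Theorem 2 applies with $a=1$ and $a'=0$. For every step size in Eq. 7 and every $j\in A$:

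- any schedule with $B/\Lambda\to0$ has $\limsup\mathbb E\bar c_j\le Ck/n$;
- a rate-$p$ schedule with $B/\Lambda\to\infty$ has $\mathbb E\bar c_j\to1$.

### 5.2 The Coverage Law

**Theorem 4 (Limiting coverage).**

(a) Use a warm start and a rate-$p$ schedule, with $p\in[0,1]$. Let

$$c^\star=\arg\max_{c\in P}\sum_j\Big[pa_j\Big(c_j-\frac{c_j^2}2\Big)-\eta b_j\frac{c_j^2}2\Big].\tag{8}$$

Then, uniformly in $p$,

$$\mathbb E\sum_j\frac{pa_j+\eta b_j}{p+\eta}\,(\bar c_j-c^\star_j)^2=O\Big(\frac1{(p+\eta)\sqrt T}+\sqrt{\eta\log T}\Big).$$

(b) Suppose $\eta\sqrt T\to\infty$. From any initialization, and under any schedule with $B=o(\eta T)$, $\bar c$ converges in mean square to

$$c^0=\arg\min_{c\in P}\sum_j\sigma_j^2c_j^2.$$

With a single capacity tier, Eq. 8 says that $c^\star_j$ is $(pa_j-\lambda)/(pa_j+\eta b_j)$ clipped to $[0,1]$, where $\lambda$ makes the entries sum to $k$.

Part (b) covers the geometric schedule, and its limit does not involve the importances $a_j$. It favors components with low gradient variance, the reverse of empirical Fisher selection (Afzal et al., 2026). With equal variances, the limiting coverage is exactly uniform.

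### 5.3 Impact of the Schedule

**Corollary 2 (A tight $3/4$ guarantee).** In each of the following settings, $\mathrm{Gain}_T$ converges to a limit of at least $\frac34\mathrm{OPT}$.

1. **Sufficient feedback.** The start is warm, and the schedule has rate $p$ with $pT/\Lambda\to\infty$.
2. **Reversed schedule.** The initialization is arbitrary. The first $T_0$ rounds have no full feedback, where $\eta^2T_0\to\infty$ and $T_0=o(T)$. The remaining rounds have rate $p$, with $p/\eta\to\infty$.
3. **Skipping partial feedback.** The start is warm, the score phase is omitted whenever $f_t=0$, and the schedule has rate $p$ with $pT\to\infty$.

The constant $3/4$ cannot be improved in any of these settings, even with $p=1$.

Setting 3 identifies the partial score updates as the cause of the threshold. Omitting them reduces the required budget to any $B\to\infty$.

Setting 2 uses the toll to rotate through and train every component, and then uses full feedback to retain the good ones. Its first phase cannot be dropped. To see this, take $N=k=1$, $n=2$, $h_j=1$, $s_0=0$ and $w_0=(\epsilon,-1)$ with $0<\epsilon<1/2$. Let $\xi_1$ be uniform on $\{0,2\epsilon\}$ and $\xi_2$ uniform on $\{1,2\}$. With $p=1$, the first score falls by at most $4\epsilon^2$ per round and the second by at least $1$. Component 2 is never selected, so $\mathrm{Gain}_T\le\epsilon^2/2$ while $\mathrm{OPT}=9/8$.

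## 6 CONCLUSION

Accumulated first-order scores charge selected components for their gradient noise. Once weight magnitudes stop mattering, offsetting this charge and the accompanying fluctuations takes on the order of $\sqrt T+\eta T$ full-feedback rounds.

The results concern plain SGD with constant step sizes and full participation. With several local steps, the lower bounds are informative only when client drift is small. The sufficiency results use random schedules, and the exact law is proved only for the quadratic model. We ran no experiments. The ablation of Anonymous (2026), in which accuracy rises with feedback frequency, agrees qualitatively with our analysis, but we do not claim that those runs are in our asymptotic regime.

## A Appendix: Proofs

The initial state is deterministic. Minibatches are drawn afresh, independently across clients, steps and phases. We write $\mathbb E_t$ for expectation given the history before round $t$.

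**Assumption 1 (Regularity).** There are constants $G,W$ with the following properties. All global and local iterates lie almost surely in $\mathcal B=\{w:\|w\|_\infty\le W\}$, and $\|s_0\|_\infty\le G$. Each $F_i$ is finite and each $\ell(\cdot;\xi)$ is $C^3$. For all $j$, and all $x\in\mathcal B$ and $v$ supported on a common set of at most $k$ components,

$$\|\nabla_j\ell(x;\xi)\|\le G,\quad\|D\nabla_j\ell(x;\xi)[v]\|\le G\|v\|_\infty,\quad\|D^2\nabla_j\ell(x;\xi)[v,v]\|\le G\|v\|_\infty^2.$$

**Assumption 2 (Noise).** There is $\sigma>0$ such that, whenever $m^i_{t,j}=1$, the point $x=w_t\odot m^i_t$ satisfies

$$\sigma^2_{ij}(x)\ge\sigma^2,\qquad\operatorname{Var}_{\xi\sim D_i}\langle\nabla_j\ell(x;\xi),x_j\rangle\ge\sigma^2\|x_j\|^2.$$

Assumption 1 implies $\gamma_t,\tau_{t,j}\le C$ and $|\chi_{t,j}|\le GW$. It also implies that each score moves by at most $GW$ per round.

### A.1 Proof of Lemma 1

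In this subsection, $O(\cdot)$ hides constants of the same kind as $C$, and vector errors are measured in $\|\cdot\|_\infty$. Fix $t,j$ and put

$$\Delta=w_{t+1}-w_t,\qquad d=\frac{\|w_{t+1,j}\|^2-\|w_{t,j}\|^2}{2\eta K},\qquad\phi(w)=\langle\nabla_jF_t(w),w_j\rangle.$$

Since $\|\Delta\|_\infty\le\eta KG$, we have $|d|\le GW$. Define

$$\nu_{t,j}=(\pi_{t,j}-d)-\mathbb E_t[\pi_{t,j}-d],\qquad\varepsilon_{t,j}=\mathbb E_t[\pi_{t,j}-d]+\eta\tau_{t,j}.$$

Eq. 2 follows by telescoping. The bound on $\nu$ and the vanishing claims are immediate. It remains to bound $\varepsilon$ and prove Eq. 3.

Let $x^i_r$ be client $i$'s iterate after $r$ local steps, so that $x_0^i=w_t\odot m_t^i$. Since $\|x^i_r-x^i_0\|_\infty\le r\eta G$, the Hessian bound gives

$$x^i_r-x^i_0=-\eta\sum_{r'<r}m^i_t\odot\nabla\ell(x^i_0;\xi^i_{r'})+O(\eta^2).\tag{9}$$

By Taylor's theorem, the masked gradient at local step $r$ has conditional mean $\nabla F_{i,t}-r\eta\nabla^2F_{i,t}\nabla F_{i,t}+O(\eta^2)$, with derivatives evaluated at $w_t$. Summing over $r$ and averaging over $i$ gives

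$$\mathbb E_t\Delta=-\eta K\nabla F_t(w_t)+\tfrac12\eta^2K(K-1)H_t+O(\eta^3).$$

Eq. 9 with $r=K$, together with independence of the minibatches, gives

$$\mathbb E_t\|\Delta_j\|^2=\eta^2K^2\|\nabla_jF_t(w_t)\|^2+2\eta^2K\tau_{t,j}+O(\eta^3).$$

Now $d=(\langle w_{t,j},\Delta_j\rangle+\frac12\|\Delta_j\|^2)/(\eta K)$, so

$$\mathbb E_td=-\phi(w_t)+\eta\tau_{t,j}+O(\eta\gamma_t+\eta^2).$$

Given the weight phase, $\pi_{t,j}$ has mean $-\phi(w_{t+1})$. The first two derivatives of $\phi$ on $\mathcal B$ are bounded with respect to $\|\cdot\|_\infty$. Hence

$$\mathbb E_t\pi_{t,j}=-\phi(w_t)+O(\|\mathbb E_t\Delta\|_\infty+\eta^2)=-\phi(w_t)+O(\eta\gamma_t+\eta^2).$$

Subtracting the last two displays proves the bound on $\varepsilon$.

The first inequality in Eq. 3 follows directly from Assumption 2. For the second, conditioning on the weight phase gives $\mathbb E_t\nu_{t,j}^2\ge\operatorname{Var}_t(\phi(w_{t+1})+d)$. By Eq. 9,

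$$\phi(w_{t+1})+d=\phi(w_t)-\frac1{NK}\sum_i\sum_{r<K}m^i_{t,j}\langle\nabla_j\ell(x^i_0;\xi^i_r),w_{t,j}\rangle+O(\eta).$$

The summands are bounded and conditionally independent. The variance is therefore at least $\sigma^2c_{t,j}\|w_{t,j}\|^2/(NK)-C\eta$. □

### A.2 Proof of Theorem 1

Let $\mathcal E$ denote the expression in parentheses in Eq. 4. Put

$$Z_{t,l}=\sum_{u<t}\nu_{u,l},\qquad Y_{t,l}=Z_{t,l}-\eta\sum_{u<t}\tau_{u,l},\qquad R=\max_{t\le T,\,l}|s_{t,l}-Y_{t,l}|.$$

Lemma 1 gives $\mathbb ER\le C(1+B+\omega/\eta+\eta T(\gamma+\eta))\le C\Lambda\mathcal E$.

**A selected score cannot fall far.** Define

$$X=\eta\sum_{t<T}\sum_l\tau_{t,l}+\max_{t\le T}\Big|\sum_lZ_{t,l}\Big|+\sqrt k\,\max_{t\le T}\|Z_t\|_2.$$

At most $k$ entries of $\tau_t$ and of $\nu_t$ are nonzero. Thus $|\sum_l\nu_{t,l}|\le Ck$ and $\|\nu_t\|_2^2\le Ck$, and Doob's $L^2$ inequality gives $\mathbb EX\le Ck\Lambda$. By Cauchy–Schwarz on $U_t$, we have $\sum_{l\notin U_t}Y_{t,l}\ge-X$ for all $t\le T$.

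If $j\in U_t$, then $s_{t,j}$ is at least the average of the $n-k\ge n/2$ scores outside $U_t$. It follows that $Y_{t,j}\ge-2R-2X/n$. The process $Y_{\cdot,j}$ starts at zero, moves only in rounds with $j\in U_t$, and moves by at most $C$. Considering the last such round, if there is one, gives

$$Y_{T,j}\ge-\Gamma,\qquad\text{where }\Gamma:=2R+2X/n+C\text{ and }\mathbb E\Gamma\le C\Lambda\mathcal E.\tag{10}$$

**Case $\eta\sqrt T\ge1$.** Take expectations in Eq. 10 and use Eq. 3. This gives $\eta T\sigma^2\,\mathbb E\bar c_j/(2N)\le C\Lambda\mathcal E$. Since $\Lambda\le2\eta T$, Eq. 4 follows.

**Case $\eta\sqrt T<1$.** Now $\Lambda\le2\sqrt T$. Since $Z_{T,j}\ge Y_{T,j}\ge-\Gamma$ and $\mathbb EZ_{T,j}=0$, we have $\mathbb E|Z_{T,j}|\le2\mathbb E\Gamma$.

Let $\mathcal S=(\sum_{t<T}\nu_{t,j}^2)^{1/2}$, so that $\mathcal S\le C\sqrt T$. The weak-type inequality for the square function of a martingale (Burkholder, 1973) states that $x\Pr(\mathcal S>x)\le3\,\mathbb E|Z_{T,j}|$ for every $x>0$. Hence

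$$\mathbb E\mathcal S^2=\int_0^{C\sqrt T}2x\Pr(\mathcal S>x)\,dx\le C\sqrt T\,\mathbb E\Gamma\le CT\mathcal E.$$

On the other hand, $\|w_{t,j}\|^2\ge\alpha^2-\Omega$, so Eq. 3 gives

$$\mathbb E\mathcal S^2\ge\frac{\sigma^2T}{NK}\big(\alpha^2\,\mathbb E\bar c_j-\omega\big)-C\eta T.$$

Finally, $\eta\Lambda\le2$ implies $\omega\le2(\omega/\eta)/\Lambda\le2\mathcal E$. Combining these bounds proves Eq. 4. □

### A.3 Proof of Theorem 2

Put $\bar\chi_{t,l}=\frac1N\sum_i(1-m^i_{t,l})J^i_{t,l}$. The variables $f_t\chi_{t,l}-p\bar\chi_{t,l}$ are bounded martingale differences. Define

$$R'=\max_{t\le T,\,l}\Big|s_{t,l}-p\sum_{u<t}\bar\chi_{u,l}\Big|.$$

Lemma 1, the maximal Azuma inequality and a union bound over $l$ give

$$\mathbb ER'\le C\big(\sqrt{T\log(2n)}+\eta T+\omega/\eta\big).$$

Fix $j\in A$. On a sample path where $c_{t,j}=1$ for all $t<T$, we have $\bar c_j=1$. Otherwise, let $t$ be the last round with $c_{t,j}<1$, and note that $a\le GW$ in this case. The smallest mask omits $j$ and has at least $|A|$ elements, so it contains some $l\notin A$. Then $s_{t,j}\le s_{t,l}$, which gives

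$$pa\sum_{u<t}(1-c_{u,j})\le pa'T+2R'.$$

On every path, therefore, $paT(1-\bar c_j)\le pa'T+2R'+GW$. Taking expectations proves Eq. 5. □

### A.4 Proofs of Theorem 3 and Corollary 1

Let $L_t=\sum_{l\notin U_t}s_{t,l}$. Scores outside $U_t$ move only when $f_t=1$. Pair each component leaving $U_t$ with one entering it. Before the round, the leaving score was at least the entering score, so afterwards it is smaller by at most $2GW$. Thus

$$L_{t+1}-L_t\ge-nGWf_t-2GW|U_{t+1}\setminus U_t|.$$

The mean of the lowest $n-k$ scores is at most the mean of all scores. Therefore

$$\mathbb E\sum_ls_{T,l}\ge\frac n{n-k}\,\mathbb EL_T\ge-C\big(n+nB+\mathbb ES_T\big).$$

Each of the $k$ components of $U_t$ has $\tau_{t,l}\ge\sigma^2/(2N^2)$. Summing Eq. 2 over components gives

$$\mathbb E\sum_ls_{T,l}\le Cn(B+1/\eta)-\frac{\sigma^2k\eta T}{2N^2}+Ck\eta T(\gamma+\eta).$$

The two bounds together prove Theorem 3. □

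For Corollary 1, suppose $\mathbb EV_T=o(\eta T)$ along a subsequence. With $K=1$, smoothness gives

$$\mathbb E_tF_t(w_{t+1})\le F_t(w_t)-\eta\|\nabla F_t(w_t)\|^2+Ck\eta^2.$$

The finitely many possible objectives are bounded on $\mathcal B$. Telescoping as in Anonymous (2026) gives

$$\gamma^2=O\Big(\frac{1+\mathbb EV_T}{\eta T}+\eta\Big)\to0$$

along the subsequence. Since $B+1/\eta=o(\eta T)$, Theorem 3 eventually gives $\mathbb ES_T\ge c_0k\eta T/2$.

There are finitely many rankings, so nondegeneracy provides $\rho>0$ such that every change of $U_t$ adds at least $\rho$ to $V_T$. Hence $V_T\ge\rho S_T/k$, contradicting $\mathbb EV_T=o(\eta T)$. The choice $\eta\asymp\sqrt{V(T)/T}$ with $B=O(\log T)$ satisfies all three hypotheses, which proves the last assertion. □

### A.5 Two Lemmas for the Quadratic Model

By Eq. 7 we may assume $\eta h_j\le1$. Each updated weight is then a convex combination of its old value and samples, so Assumptions 1 and 2 hold. The clients holding a given component form a union of tiers, as do those excluding it. Consequently,

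$$\tau_{t,j}=b_jc_{t,j},\qquad\bar\chi_{t,j}=(1-c_{t,j})h_j\beta_jw_{t+1,j},$$

$$\nabla_jF_t(w_t)=c_{t,j}h_j(w_{t,j}-\beta_j),\qquad H_{t,j}=h_j\nabla_jF_t(w_t),$$

$$F_t(0)-F_t(w_t)=\tfrac12\sum_jc_{t,j}\big(a_j-h_j(w_{t,j}-\beta_j)^2\big).$$

The last identity justifies the formula for OPT, and it gives

$$\mathrm{Gain}_T=\tfrac12\langle a,\mathbb E\bar c\rangle-O(\gamma).\tag{11}$$

**Lemma 2 (Weights).** Let $\kappa_j=1-(1-\eta h_j)^K$, which lies in $[\eta h_j,K\eta h_j]$, and let $\Pi_{t,j}=\prod_{u<t}(1-\kappa_jc_{u,j})$. For any rule that chooses rankings from the past,

$$w_{t,j}-\beta_j=(w_{0,j}-\beta_j)\Pi_{t,j}+z_{t,j},\qquad\mathbb E\max_{t\le T,\,j}|z_{t,j}|=O(\delta),\qquad\delta:=\sqrt{\eta\log T}.$$

Moreover, $\gamma=O(\delta+1/(\eta T))$. From a warm start, both $\gamma$ and $\omega$ are $O(\delta)$.

*Proof.* Drop the index $j$. After $K$ local steps, a client holding the component has weight $(1-\kappa)w_t+\kappa\bar\xi$, where $\bar\xi$ is a fixed convex combination of its samples. Put $\theta_t=\kappa c_t$. Then $z_0=0$ and

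$$z_{t+1}=(1-\theta_t)z_t+\zeta_t,\qquad\mathbb E_t\zeta_t=0,\qquad|\zeta_t|\le2W\theta_t.$$

Choose $\lambda$ of either sign with $2\lambda^2W^2\kappa=\log T$. Hoeffding's lemma, the bound $\theta_t\le\kappa$, and convexity give

$$\mathbb E_te^{\lambda z_{t+1}}\le e^{(1-\theta_t)\lambda z_t+\theta_t\log T}\le e^{\lambda z_t}+T.$$

Thus $e^{\lambda z_t}+(T-t)T$ is a nonnegative supermartingale for $t\le T$. Its maximal inequality gives $\Pr(\max_t\lambda z_t\ge4\log T)\le2/T^2$. So $\max_t|z_t|\le4W\sqrt{2\kappa\log T}$ except with probability $4/T^2$. Since $|z_t|\le4W$ always, the bound on $z$ follows.

Finally, telescoping gives $\sum_tc_t\Pi_t\le1/\kappa$. With the formulas for $\nabla F_t$ and $H_t$, this proves the bound on $\gamma$. From a warm start, $w_t-\beta=z_t$, which gives the last claim. □

The next lemma uses the potential argument of Blackwell (1956), also familiar from herding (Welling, 2009).

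**Lemma 3 (Tracking).** Fix $p,\mu\ge0$. Put $q_j=pa_j+\mu b_j$, $Q=\operatorname{diag}(q)$ and $v(c)=pa-Qc$. Let $\hat c$ maximize $p\langle a,c\rangle-\frac12c^\top Qc$ over $P$, and define

$$e_t=s_t-\sum_{u<t}v(c_u),\qquad e^*=\max_{t\le T}\|e_t\|_\infty.$$

Then, on every sample path,

$$\sum_jq_j(\bar c_j-\hat c_j)^2\le\frac{4ke^*+2k\max_jq_j}T.$$

*Proof.* Let $y_t=\sum_{u<t}(c_u-\hat c)$, so that $s_t=t\,v(\hat c)-Qy_t+e_t$. Every client selects its highest scores, so $\langle s_t,c_t-\hat c\rangle\ge0$. Optimality of $\hat c$ gives $\langle v(\hat c),c_t-\hat c\rangle\le0$. Since $\|c_t-\hat c\|_1\le2k$,

$$\langle Qy_t,c_t-\hat c\rangle\le\langle e_t,c_t-\hat c\rangle\le2ke^*.$$

The entries of $c_t-\hat c$ lie in $[-1,1]$. Hence $y_t^\top Qy_t$ increases by at most $4ke^*+2k\max_jq_j$ per round. Sum over $t<T$ and divide by $T^2$. □

### A.6 Proof of Theorem 4

(a) Apply Lemma 3 with $\mu=\eta$. By Eq. 2, $e_t$ is the sum of the following terms. We bound the expected maximum of each using Lemma 2 and Doob's inequality.

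- The initial score and the magnitude term contribute $O(1+\delta/\eta)$, which is $O(\sqrt T)$ by Eq. 7.
- The martingales $\sum\nu_u$ and $\sum(f_u\chi_u-p\bar\chi_u)$ contribute $O(\sqrt T)$.
- The remainder $\sum\varepsilon_u$ contributes $O(\eta T\delta)$.
- The difference $p\sum_u(\bar\chi_{u,j}-a_j(1-c_{u,j}))$ contributes $O(pT\delta)$.

Thus $\mathbb Ee^*=O(\sqrt T+(p+\eta)T\delta)$. Dividing the conclusion of Lemma 3 by $p+\eta$ proves (a).

(b) Apply Lemma 3 with $p=0$ and $\mu=\eta$, so that $\hat c=c^0$. Eq. 2 and Lemma 2 give

$$\mathbb Ee^*=O\big(1/\eta+B+\sqrt T+\eta T(\gamma+\eta)\big)=o(\eta T).$$

Every $b_j$ is positive, so $\mathbb E\|\bar c-c^0\|_2^2\to0$. □

### A.7 Proof of Corollary 2

Apply Lemma 3 with $\mu=0$, taking for $\hat c$ a fixed maximizer of $\sum_ja_j(c_j-c_j^2/2)$ over $P$. We first show that $\mathbb Ee^*=o(pT)$ in each setting.

**Setting 1.** The estimates of A.6(a) apply, with the toll added to the error. They give $\mathbb Ee^*=O(\Lambda+pT\delta)=o(pT)$.

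**Setting 2.** Every entry of $c^0$ is positive. Indeed, suppose $c^0_j=0<c^0_l$. The set $P$ is convex and permutation invariant, so moving a small amount of mass from $l$ to $j$ stays in $P$. This move decreases $\sum_j\sigma_j^2c_j^2$, a contradiction.

The horizon $T_0$ satisfies Eq. 7 and $\eta\sqrt{T_0}\to\infty$. Theorem 4(b) therefore gives $\sum_{u<T_0}c_{u,j}\ge c^0_jT_0/2$ with probability tending to one. Since $\eta T_0\to\infty$, we obtain $\mathbb E\Pi_{T_0,j}\to0$. Lemma 2 then gives

$$\mathbb E\max_{T_0\le t\le T}\|w_t-\beta\|_\infty\to0.$$

Now use Eq. 2 as in A.6(a), charging $O(pT_0)$ for the rounds without feedback. This yields

$$\mathbb Ee^*=O(1/\eta+\Lambda+pT_0)+o(pT).$$

The right side is $o(pT)$, because $1/\eta+\Lambda=O(\eta T)$ and $p/\eta\to\infty$.

**Setting 3.** The score increment is $f_t(\pi_{t,j}+\chi_{t,j})$. Given the weight phase, its mean is $pa_j(1-c_{t,j})+O(p|w_{t+1,j}-\beta_j|)$ and its variance is $O(p)$. Lemma 2 and Doob's inequality give $\mathbb Ee^*=O(1+\sqrt{pT}+pT\delta)=o(pT)$.

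**The ratio.** In all three settings, Lemma 3 gives $\mathbb E\sum_ja_j(\bar c_j-\hat c_j)^2\to0$. Since $\gamma\to0$, Eq. 11 gives $\mathrm{Gain}_T\to\frac12\langle a,\hat c\rangle$.

We finish with the argument of Correa et al. (2004) for the price-of-anarchy bound of Roughgarden and Tardos (2002). For every $c\in P$, optimality of $\hat c$ gives $\sum_ja_j(1-\hat c_j)(c_j-\hat c_j)\le0$. Hence

$$\langle a,c\rangle-\langle a,\hat c\rangle\le\sum_ja_j\hat c_j(c_j-\hat c_j)\le\frac14\sum_ja_jc_j^2\le\frac14\langle a,c\rangle.$$

Choosing $c$ to attain OPT proves the guarantee.

**Tightness.** Take one tier of capacity $k$. Let $a_j=1$ on $k$ components and $a_j=1/2$ on the others. Put $\lambda=(n-k)/(2n-k)$. The vector $\hat c_j=1-\lambda/a_j$ lies in $[0,1]^n$ and sums to $k$. It makes $a_j(1-\hat c_j)$ constant, so it is the maximizer. A direct computation gives

$$\frac{\frac12\langle a,\hat c\rangle}{\mathrm{OPT}}=1-\frac\lambda2,$$

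which tends to $3/4$ as $n/k\to\infty$. □
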